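# The Price of Nonstationarity in Markovian A/B Tests: Minimax Estimation via Replay Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an A/B test on a dynamic system, each assignment changes the state seen by later units, and the dynamics may themselves drift. The truncated policy gradient (TPG) estimator of Johari, Peng and Xing tolerates arbitrary drift, but its bias for the global average treatment effect (GATE) does not vanish as the horizon $T$ grows. We remove this bias floor in the same finite-state model and under the same Bernoulli design. A correction that replays observed transitions multiplies the TPG bias term by a factor of order $V/T+T^{-1/2}$, where $V$ is the total variation of the kernels over time. We then show that the minimax mean squared error is $T^{-1}(2+V^2/T)^{\kappa+o(1)}$. The exponent $\kappa\in(0,1)$ is characterized for every state space size, mixing rate $\gamma$ and kernel deviation $\delta$, and it equals $\log 2/\log(2/\gamma^2)$ when $\delta\ge\gamma/2$. Thus root-$T$ estimation is possible if and only if $V=O(\sqrt T)$. No irreducibility or state overlap is assumed. Without state observations, root-$T$ estimation fails whenever $V\to\infty$.

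## 1 Introduction

Experiments on marketplaces and service systems rarely have independent units. Treating one customer changes the inventory or congestion that the next customer finds. Demand and capacity also shift while the experiment runs.

Johari, Peng and Xing (2025), henceforth JPX, model this by a state $X_t$, a fair-coin assignment $Z_t$ and a reward $Y_t$, with
$$X_{t+1}\sim P^t_{Z_t}(X_t,\cdot).$$
The kernels contract at rate $\gamma$, and the two arms differ by at most $\delta$. The goal is to estimate, from one trajectory, the difference $\tau$ between the average rewards of always treating and never treating. Three kinds of guarantees are available.

- **Policy gradients.** The main theorem of JPX bounds the bias of TPG with truncation size $k$ by $O\big(\frac{1-\gamma^k}{(1-\gamma)^2}\delta^2+\frac{\gamma^k}{1-\gamma}\delta\big)$ and its variance by $O((k+1)^2/T)$ for fixed $\gamma$. The bias bound improves neither with more data nor with less drift.
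- **Partial history weighting.** For stationary systems with hidden states, Hu and Wager (2023) obtain the minimax mean squared error $T^{-1+\log2/\log(2/\gamma^2)}$ at this level of overlap. At $\gamma=0.9$ this is about $T^{-0.23}$.
- **Stationary off-policy evaluation.** With observed states, constant kernels and overlapping state distributions, the parametric rate is attainable (Liao et al., 2021; Kallus and Uehara, 2022).

We determine how the attainable error depends on the amount of drift, measured by the total variation $V$ of the kernel sequence.

- **A smaller error bound.** We correct TPG so that its whole bias term is multiplied by $O(V/T+T^{-1/2})$ for fixed $k$ (Theorem 1). The correction does not use $V$. The resulting error bound never exceeds that of JPX by more than an absolute constant factor.
- **The minimax rate.** The same correction applies to any estimator that weights rewards by recent assignments. With the best weights, it is minimax for every $V$, up to powers of $\log(2+V^2/T)$ (Theorem 2 and Proposition 2). In particular, $O(\sqrt T)$ regime changes at unknown times cost only a constant factor, and this threshold is sharp.
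- **The role of states.** Unlike TPG, the correction reads the states. This is necessary, since every estimator that ignores them loses a power of $V$ against the parametric rate (Proposition 3).

These results concern a fixed finite state space and known bounds $\gamma,\delta$. Our constants grow at least exponentially with the number of states, and we do not claim computational efficiency.

### 1.1 Related Literature

**Markovian interference.** TPG extends the difference-in-Q's estimator of Farias et al. (2022), who also give higher-order expansions in the stationary case. The augmented TPG estimator (arXiv:2612.32477) reduces variance but has the same expectation as TPG. Li et al. (2026) use queueing structure to estimate policy gradients, including under nonstationarity. Hu and Wager (2022) change the design to a switchback, whereas we keep the Bernoulli design.

**Drifting environments.** Variation budgets come from online learning (Besbes et al., 2015; Cheung et al., 2020). Truquet (2019) estimates the kernels of smoothly varying irreducible chains. We know of no earlier minimax rate for the GATE under a variation budget.

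**Replay and unbiased simulation.** Fonteneau et al. (2010) and Mandel et al. (2016) evaluate policies by replaying logged transitions. Our addition is a deterministic bound on the number of unfinished replays, which controls drift even when some states are rarely visited. Our bounded unbiased estimator of a kernel borrows the subsampling device of Bernoulli factories (Nacu and Peres, 2005) and the random levels of Rhee and Glynn (2015).

**Moduli of continuity.** The duality between linear estimators and testing bounds is due to Donoho and Liu (1991); see also Polyanskiy and Wu (2019). We use it to choose the weights.

### 1.2 Organization

Section 2 sets up the model and Section 3 states the two theorems. Section 4 analyzes replay, Section 5 constructs the estimator, and Section 6 characterizes the minimax risk. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

The state space is $\mathcal X=\{1,\dots,S\}$ with $S\ge2$. Distributions are row vectors, and $e_x$ is the point mass at $x$. For functions on $\{0,1\}^\ell$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to the uniform probability measure. For a random variable, $\|W\|_{L^2}=(\mathbb EW^2)^{1/2}$. Positive constants $c,C$ depend only on $(S,\gamma,\delta)$ and may change between lines.

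We write
$$\kappa_0(\lambda)=\frac{\log2}{\log(2/\lambda^2)},\qquad \nu_s=\frac{1+s}2e_1+\frac{1-s}2e_2\quad(|s|\le1).$$
Finally, $\varphi(1)=1$, $\varphi(2)=-1$, and $\varphi=0$ on all other states.

### 2.2 A dynamic model with drift

Let $X_1\sim\rho$. Given the past and $(X_t,Z_t)=(x,z)$, the reward $Y_t\sim R(\cdot\mid x,z)$ and the state $X_{t+1}\sim P^t_z(x,\cdot)$ are drawn independently. Rewards are scaled to lie in $[-1,1]$ and have means $r_z(x)$. An *instance* consists of $\rho$, $R$ and the kernels, all unknown.

Fix $\gamma\in(0,1)$ and $\delta\in(0,1]$. Let $\mathcal K$ be the set of pairs $Q=(Q_0,Q_1)$ of stochastic matrices such that, for all $x,y,z$,
$$\|Q_z(x,\cdot)-Q_z(y,\cdot)\|_{\rm TV}\le\gamma,\qquad\|Q_1(x,\cdot)-Q_0(x,\cdot)\|_{\rm TV}\le\delta.$$

**Assumption 1 (Mixing and kernel deviation).** $P^t=(P_0^t,P_1^t)\in\mathcal K$ for all $t$.

This is the hypothesis of Theorem 1 of JPX, and it is in force throughout. The *variation* of an instance is
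$$V_T=\sum_{t<T}v_t,\qquad v_t=\max_{x,z}\|P^{t+1}_z(x,\cdot)-P^t_z(x,\cdot)\|_{\rm TV}.$$
It is at most the number of kernel changes, so $V_T<T$ always. We put
$$\zeta_T=\frac{V_T}T+\frac1{\sqrt T}.$$

### 2.3 Estimand, design and risk

The GATE is
$$\tau=\frac1T\sum_{t=1}^T\rho\big(P_1^1\cdots P_1^{t-1}r_1-P_0^1\cdots P_0^{t-1}r_0\big).$$
The assignments are independent fair coins. As in JPX, an estimator is any function of $(X_t,Z_t,Y_t)_{t\le T}$. For $0\le V\le T$, define
$$\mathcal R(T,V)=\inf_{\widehat\tau}\ \sup_{\text{instances with }V_T\le V}\mathbb E(\widehat\tau-\tau)^2.$$
The case $V=T$ places no restriction on drift.

## 3 Estimation under a variation budget

**Window estimators.** A weight $\Phi:\{0,1\}^{k+1}\to\mathbb R$ defines
$$\widehat\tau_\Phi=\frac1T\sum_{t=1}^T\Phi(Z_{t-k},\dots,Z_t)\,Y_t.$$
For $t\le k$, we average $\Phi$ over the arguments with nonpositive index. TPG is the case $\Phi(z)=\sum_i2(2z_i-1)$.

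To describe the bias, consider the response function
$$m(z)=e_xQ^1_{z_1}\cdots Q^k_{z_k}r_{z_{k+1}},\tag{1}$$
and define
$$\begin{aligned}
F_k(x;Q^1,\dots,Q^k,r)&=m(\mathbf1)-m(\mathbf0)-\langle\Phi,m\rangle,\\
F_\ell(x;Q^1,\dots,Q^\ell,r)&=\tfrac12e_x(Q_1^1-Q_0^1)\big(Q_1^2\cdots Q_1^\ell r_1+Q_0^2\cdots Q_0^\ell r_0\big),\qquad\ell>k.
\end{aligned}$$
Let $b_k$ be the maximum of $|F_k|$ over $x\in\mathcal X$, $Q^i\in\mathcal K$ and $\|r\|_\infty\le1$. For $\ell>k$, contraction bounds $|F_\ell|$ over the same range by $b_\ell:=2\delta\gamma^{\ell-1}$. Set
$$b(\Phi)=\sum_{\ell\ge k}b_\ell=b_k+\frac{2\delta\gamma^k}{1-\gamma},\qquad\sigma(\Phi)^2=\|\Phi\|_2^2\Big(2k+3+\frac{4\gamma}{1-\gamma}\Big).$$

The next proposition restates the analysis of JPX for a general weight. For $t\le0$, we let $X_t\sim\rho$ and let every row of $P^t_z$ equal $\rho$.

**Proposition 1 (Uncorrected estimator).** *We have $\operatorname{Var}(\widehat\tau_\Phi)\le\sigma(\Phi)^2/T$ and*
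$$\tau-\mathbb E\widehat\tau_\Phi=\sum_{\ell\ge k}\beta_\ell,\qquad\beta_\ell=\frac1T\sum_{s=1-\ell}^{T-\ell}\mathbb EF_\ell(X_s;P^s,\dots,P^{s+\ell-1},r).$$
*In particular, the absolute bias is at most $b(\Phi)$. For TPG, $\|\Phi\|_2^2=4(k+1)$ and $b_k\le2\delta^2(1-\gamma^k)/(1-\gamma)^2$.*

Section 5 constructs a corrected estimator $\widetilde\tau_\Phi$ from the data and $(\Phi,S,\gamma,\delta)$.

**Theorem 1 (Error of the corrected estimator).** *Under Assumption 1, for every $T$, $k$ and $\Phi$,*
$$\|\widetilde\tau_\Phi-\tau\|_{L^2}\le\frac{\sigma(\Phi)}{\sqrt T}+b(\Phi)\min\big\{2,\ C(k+1)^{4S+4}\zeta_T\big\}.$$
*For the TPG weight, the right side is at most*
$$\frac{\sigma(\Phi)}{\sqrt T}+2\Big(\frac{1-\gamma^k}{(1-\gamma)^2}\delta^2+\frac{\gamma^k}{1-\gamma}\delta\Big)\min\Big\{2,\ C(k+1)^{4S+4}\Big(\frac{V_T}T+\frac1{\sqrt T}\Big)\Big\}.$$

The theorem of JPX gives the second display with the minimum replaced by a constant. For fixed $k$, the corrected estimator is consistent whenever $V_T=o(T)$. It has mean squared error $O(1/T)$ whenever $V_T=O(\sqrt T)$.

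**Remark 1.** TPG itself is inconsistent even when $V_T=0$. Take $a=\min\{\gamma,\delta,1/2\}$, $\rho=\nu_0$, $P_z(w,\cdot)=\nu_{za(1+\varphi(w))}$ and $Y_t=\varphi(X_t)$. Then
$$\mathbb E[Y_t\mid Z]=\sum_{j=1}^{t-1}a^jZ_{t-1}\cdots Z_{t-j}.$$
TPG recovers the fraction $\min\{j,k\}2^{1-j}\le1$ of the $j$th term. The term $j=3$ gives an absolute bias of at least $(1-3/T)a^3/4$ for every $k$.

**Theorem 2 (Minimax rate).** *Let $\Lambda=2+V^2/T$. There is an exponent $\kappa=\kappa(S,\gamma,\delta)\in(0,1)$, given by (4) below, such that*
$$\mathcal R(T,V)=\frac{\Lambda^{\kappa+o(1)}}T\qquad\text{as }\Lambda\to\infty,$$
*uniformly over $0\le V\le T$. Moreover:*

1. *$\mathcal R(T,V)=O(1/T)$ if and only if $V=O(\sqrt T)$.*
2. *$\kappa_0(\min\{\gamma,2\delta\})\le\kappa\le\kappa_0(\gamma)$, and $\kappa\to0$ as $\delta\to0$.*
3. *If $\delta\ge\gamma/2$, then for all $T$ and $V$,*
$$\frac{c}{\log^2\Lambda}\le\frac{T\,\mathcal R(T,V)}{\Lambda^{\log2/\log(2/\gamma^2)}}\le C(\log\Lambda)^{8S+10}.$$

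At $V=T$, part 3 gives the exponent of Hu and Wager (2023). Here it arises with only two states, both observed.

## 4 Replaying a nonstationary trajectory

The bias terms $\beta_\ell$ are time averages of functions of the kernels. We estimate such averages by starting a small simulation at each time and feeding it observed transitions.

**Probes.** A *probe* is a deterministic procedure that receives an initial state, makes adaptive queries, and outputs a number. A query names a state $w$, and its answer is a triple $(z,y,w')$ consisting of an assignment, a reward and a next state. A probe may query only its initial state and states returned by earlier answers. It is an *$(n,B)$-probe* if, for every sequence of answers, it makes at most $n$ queries and its output lies in $[-B,B]$.

For $Q\in\mathcal K$, let $h(x,Q)$ be the expected output from initial state $x$ when each answer is freshly drawn from $Q$. That is, $z$ is a fair coin, and $y\sim R(\cdot\mid w,z)$ and $w'\sim Q_z(w,\cdot)$ are conditionally independent.

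**Replay.** Copy $t$ of the probe starts from $X_t$ and scans the times $u=t,\dots,T-1$. If its pending query equals $X_u$, it receives the answer $(Z_u,Y_u,X_{u+1})$. Otherwise it waits. Let $H_t$ be its output, with $H_t=0$ if the data end first. Different copies may use the same transition.

Copy $t$ is *active at* $u\in\{t,\dots,T\}$ if it has a pending query after scanning the times before $u$. A single copy may wait forever, but few copies can wait at once.

**Lemma 1 (Congestion).** *On every trajectory, at most $(n+1)^S$ copies of an $(n,B)$-probe are active at any one time.*

Consequently, each kernel change and each random transition affects only a bounded number of copies in progress.

**Lemma 2 (Replay).** *For every $(n,B)$-probe,*
$$\Big\|\frac1T\sum_{t=1}^T\big(H_t-\mathbb Eh(X_t,P^t)\big)\Big\|_{L^2}\le\frac{5B(n+1)^{S+1}}{1-\gamma}\,\zeta_T.$$

## 5 Estimation via replay correction

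To retain the factor $b(\Phi)$ in Theorem 1, we need probes that are unbiased for $F_\ell$ and bounded by $O(b_\ell)$. The bound must hold for all answers. Under drift, rows sampled at different times need not form a contracting matrix, so a plug-in estimate can be much larger than $b_\ell$. The next lemma resolves this.

**Lemma 3 (Bounded unbiased mean).** *Fix a finite-dimensional normed space and numbers $K,q\ge1$. For each $\eta\in(0,1]$ there are probabilities $(p_j)_{j\ge1}$ summing to one, integers $n_j\uparrow\infty$, and maps $\Psi_j$ of $n_j$ vectors of norm at most $K$, with the following properties.*

1. *For all arguments, $\Psi_j$ lies in their linear span and $\|\Psi_j\|\le1+2\eta$.*
2. *If $\xi_1,\xi_2,\dots$ are i.i.d. with $\|\xi_1\|\le K$ and $\|\mathbb E\xi_1\|\le1$, then $\sum_jp_j\mathbb E\Psi_j(\xi_1,\dots,\xi_{n_j})=\mathbb E\xi_1$.*
3. *$\sum_jp_jn_j^q\le C'\eta^{-3q}$, where $C'$ does not depend on $\eta$.*

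**A norm on kernels.** Let $\|\cdot\|_{\mathcal K}$ be the norm on the linear span of $\mathcal K$ with unit ball $\operatorname{conv}(\mathcal K\cup-\mathcal K)$. This span contains every pair of matrices with unit row sums, because $\mathcal K$ contains all small zero-row-sum perturbations of the uniform pair. Since $F_\ell$ is multilinear,
$$|F_\ell(x;Q^1,\dots,Q^\ell,r)|\le b_\ell\,\|r\|_\infty\prod_{i=1}^\ell\|Q^i\|_{\mathcal K}\tag{2}$$
for all $Q^i$ in the span and all $r$.

**Rounds.** A *round* on a nonempty set $D\subseteq\mathcal X$ queries each $w\in D$ once. From the answers $(z_w,y_w,x_w)$ it forms a pair of matrices $\xi=(\xi_0,\xi_1)$ with rows
$$\xi_z(w,\cdot)=e_w+2\cdot\mathbf1\{z_w=z\}(e_{x_w}-e_w),\qquad w\in D.$$
Rows outside $D$ are copies of row $\min D$. Only finitely many $\xi$ are possible, so $\|\xi\|_{\mathcal K}\le K$ for a constant $K$.

If the answers are drawn from $Q\in\mathcal K$, then $\mathbb E\xi=Q^D$. Here $Q^D$ is obtained from $Q$ by replacing the rows outside $D$ with row $\min D$. Copying rows preserves both constraints defining $\mathcal K$, so $Q^D\in\mathcal K$.

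**The probes.** Fix $\ell\ge k$ and apply Lemma 3 with $\eta=1/(\ell+1)$ and $q=S+1$. For $\mathbf j=(j_1,\dots,j_\ell)$, probe $(\ell,\mathbf j)$ starts from $D_1=\{x\}$ and proceeds as follows.

1. For $i=1,\dots,\ell$, run $n_{j_i}$ rounds on $D_i$ and apply $\Psi_{j_i}$ to obtain $\widehat Q^i$. Let $D_{i+1}$ consist of $D_i$ and all returned states.
2. Query each $w\in D_{\ell+1}$ once. Set $\widehat r_z(w)=2\cdot\mathbf1\{z_w=z\}y_w$ on $D_{\ell+1}$ and $\widehat r_z=0$ elsewhere.
3. Output $F_\ell(x;\widehat Q^1,\dots,\widehat Q^\ell,\widehat r)$.

**The estimator.** Let $H_t^{\ell,\mathbf j}$ be the replayed outputs and let $p_{\mathbf j}=\prod_ip_{j_i}$. Define
$$\widehat\beta_\ell=\sum_{\mathbf j}p_{\mathbf j}\frac1T\sum_{t=1}^TH_t^{\ell,\mathbf j},\qquad\widetilde\tau_\Phi=\widehat\tau_\Phi+\operatorname{clip}\Big(\sum_{\ell\ge k}\widehat\beta_\ell\Big),\tag{3}$$
where clip is projection onto $[-b(\Phi),b(\Phi)]$. Probe $(\ell,\mathbf j)$ needs at least $1+\sum_in_{j_i}$ answers, so only finitely many terms in (3) are nonzero.

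## 6 Minimax risk under nonstationarity

Let $\mathcal G_\ell$ be the convex hull of the functions
$$z\mapsto\tfrac12(e_x-e_y)Q^1_{z_1}\cdots Q^\ell_{z_\ell}f,\qquad x,y\in\mathcal X,\quad Q^i\in\mathcal K,\quad\|f\|_\infty\le1.$$
We call these functions *generators*. Define
$$\omega(\epsilon)=\sup\{g(\mathbf1):\ \ell\ge0,\ g\in\mathcal G_\ell,\ \|g\|_2\le\epsilon\}.$$
This is the largest carryover under sustained treatment that has size at most $\epsilon$ under random assignment.

**Lemma 4 (The exponent).** *The limit*
$$1-\kappa=\lim_{\epsilon\downarrow0}\frac{\log\omega(\epsilon)}{\log\epsilon}\tag{4}$$
*exists. With $\lambda=\min\{\gamma,2\delta\}$ and $0<\epsilon\le1$,*
$$\lambda\,\epsilon^{1-\kappa_0(\lambda)}\le\omega(\epsilon)\le\epsilon^{1-\kappa_0(\gamma)}.$$
*Also, $\kappa\le p$ whenever $p\in(0,1]$ and $\gamma^p+\delta^p\le1$.*

**Proposition 2 (Finite-sample characterization).** *For all $T\ge1$ and $0\le V\le T$, with $\Lambda=2+V^2/T$,*
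$$\frac c{\log^2\Lambda}\le\frac{T\,\mathcal R(T,V)}{\Lambda\,\omega(\Lambda^{-1/2})^2}\le C(\log\Lambda)^{8S+10}.$$
*The upper bound is attained by $\widetilde\tau_\Phi$ for a suitable $\Phi$.*

**Proof sketch.** Duality supplies a weight with bias about $\omega(\epsilon)$ and norm about $\omega(\epsilon)/\epsilon$. Theorem 1 discounts the bias by $\sqrt{\Lambda/T}$, and the two error terms balance at $\epsilon=\Lambda^{-1/2}$. For the lower bound, we plant short bursts of difficult dynamics at random times, with density about $V/T$. Inside a burst the states are relabeled at random at each step, so observing them reveals nothing. Appendix C.2 gives the full proof.

**Choice of weight.** Lepski's method (Lepski and Spokoiny, 1997) removes the need to know $V$. For $1\le j\le\lceil\log_2(T+2)\rceil$, take the estimator of Proposition 2 tuned to $\Lambda=2^j$, and let $s_j$ be its root mean squared error bound (6). Let $I_j$ be the interval of radius $js_j\sqrt{2/\alpha}$ around this estimator. Output a point of $\bigcap_{i\ge j}I_i$ for the smallest $j$ that makes this set nonempty.

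Let $j^*$ be the first index with $2^{j^*}\ge2+V_T^2/T$. By Chebyshev's inequality, with probability at least $1-\alpha$ every $I_j$ with $j\ge j^*$ contains $\tau$. On that event the output lies in $I_{j^*}$, so its error is at most $2j^*s_{j^*}\sqrt{2/\alpha}$.

**Necessity of state observations.** Define $\mathcal R^\circ(T,V)$ like $\mathcal R(T,V)$, but over estimators that use only assignments and rewards.

**Proposition 3.** *There is $c>0$ such that $\mathcal R^\circ(T,V)\ge cV^c/T$ for all $1\le V\le T$.*

At $V=\sqrt T$, every such estimator is therefore polynomially worse than $\widetilde\tau_\Phi$ in the worst case.

## 7 Conclusion

In a finite mixing system, drift inflates the minimax error through the single quantity $V^2/T$, up to logarithms of that quantity. Replay correction attains this error and removes the bias floor of TPG. It remains open to close the logarithmic gap in Proposition 2, to find the right dependence on $S$, and to attain the rate with a fast algorithm.

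## Appendix A. Notation and Technical Lemmas

Let $\mathcal F_u=\sigma(X_1,Z_1,Y_1,\dots,X_{u-1},Z_{u-1},Y_{u-1},X_u)$, with $\mathcal F_0$ trivial.

**Contraction.** For $Q\in\mathcal K$ write $Q_z=\bar Q+(2z-1)\dot Q$, where $\bar Q=(Q_0+Q_1)/2$ and $\dot Q=(Q_1-Q_0)/2$. The matrices $Q_z$ and $\bar Q$ shrink the $\ell_1$ norm of a zero-mass row vector by the factor $\gamma$. They shrink the oscillation of a function by the same factor. For every row vector $\theta$, the vector $\theta\dot Q$ has zero mass and $\|\theta\dot Q\|_1\le\delta\|\theta\|_1$.

**Hoeffding's inequalities.** If $|W|\le L$, then $\mathbb Ee^{sW}\le e^{s\mathbb EW+s^2L^2/2}$. The mean of $n$ i.i.d. draws from $[-L,L]$ deviates from its expectation by more than $s$ with probability at most $2e^{-ns^2/(2L^2)}$. The same tail bound holds for sampling without replacement (Hoeffding, 1963, Section 6).

**Minimax theorem.** Consider a continuous function that is concave in one argument on a compact convex set and convex in the other on a convex set. Then the maximum over the first and the infimum over the second can be exchanged (Sion, 1958).

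**Lemma 5 (Le Cam's bound with a prior).** *Suppose a class of instances contains one with $\tau=0$ and data law $\mathbb P_0$. Suppose a prior gives probability at least $0.8$ to instances in the class with $\tau\ge2a>0$. If its mixture law $\mathbb P_1$ has $\chi^2(\mathbb P_1\|\mathbb P_0)\le0.04$, then the minimax mean squared error is at least $a^2/3$.*

*Proof.* The total variation distance is at most $\frac12\sqrt{0.04}=0.1$. An estimator with worst-case risk $\mathcal R$ therefore satisfies
$$0.9\le\mathbb P_0(\widehat\tau\ge a)+\mathbb P_1(\widehat\tau<a)\le2\mathcal R/a^2+0.2.\qquad\square$$

Take uniform kernels and rewards in $\{-1,1\}$, and compare reward means $0$ and $z/(10\sqrt T)$. Then $1+\chi^2\le e^{1/200}$, so Lemma 5 gives
$$\mathcal R^\circ(T,V)\ge\mathcal R(T,V)\ge c/T.\tag{5}$$

## Appendix B. Proof of Theorems

### B.1 Proof of Theorem 1

Fix $\ell\ge k$, and let $h_{\mathbf j}$ be the mean function of probe $(\ell,\mathbf j)$.

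**Size of the probes.** By (2) and Lemma 3, every output is at most $2b_\ell(1+2\eta)^\ell\le2e^2b_\ell$ in absolute value. The number of queries is at most $n_{\mathbf j}=S(1+\sum_in_{j_i})$. Minkowski's inequality and part 3 of Lemma 3 give
$$\sum_{\mathbf j}p_{\mathbf j}(n_{\mathbf j}+1)^{S+1}\le C(\ell+1)^{4S+4}.$$

**Unbiasedness.** Draw $j_1,\dots,j_\ell$ independently from $(p_j)$, and draw all answers from a fixed $Q\in\mathcal K$. Fix $z\in\{0,1\}^{\ell+1}$ and put $\theta_i=e_x\widehat Q^1_{z_1}\cdots\widehat Q^{i-1}_{z_{i-1}}$.

Every row formed in stage $i$ is supported on $D_{i+1}$. By the span property in Lemma 3, so is every row of $\widehat Q^i$. Hence $\theta_i$ is supported on $D_i$ for each $i$. Given the earlier stages, the rounds of stage $i$ are i.i.d. with mean $Q^{D_i}\in\mathcal K$. Part 2 of Lemma 3 yields
$$\mathbb E[\theta_{i+1}\mid\text{earlier stages}]=\theta_iQ^{D_i}_{z_i}=\theta_iQ_{z_i}.$$
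Similarly, the conditional mean of $\theta_{\ell+1}\widehat r_{z_{\ell+1}}$ is $\theta_{\ell+1}r_{z_{\ell+1}}$. The function $F_\ell$ is a linear combination of such products, so
$$\sum_{\mathbf j}p_{\mathbf j}h_{\mathbf j}(x,Q)=F_\ell(x;Q,\dots,Q,r).$$

**Replay.** Put $\beta_\ell^\circ=T^{-1}\sum_{s=1}^T\mathbb EF_\ell(X_s;P^s,\dots,P^s,r)$. Applying Lemma 2 to each probe and summing with weights $p_{\mathbf j}$ gives
$$\|\widehat\beta_\ell-\beta_\ell^\circ\|_{L^2}\le Cb_\ell(\ell+1)^{4S+4}\zeta_T.$$

**Freezing the kernels.** For $1\le s\le T-\ell$, replace the kernels $P^{s+i}$ by $P^s$ one at a time. By (2) and equivalence of norms, the $s$th summands of $\beta_\ell$ and $\beta^\circ_\ell$ differ by at most
$$b_\ell\sum_{i<\ell}\|P^{s+i}-P^s\|_{\mathcal K}\le Cb_\ell\,\ell\sum_{u=s}^{s+\ell-2}v_u.$$
At most $2\ell$ indices occur in only one of the two sums. Thus $|\beta_\ell-\beta_\ell^\circ|\le b_\ell(C\ell^2V_T+2\ell)/T$.

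**Summation.** The numbers $b_\ell$ decay geometrically for $\ell>k$, and $\ell+1\le(k+1)(\ell-k+1)$. Therefore
$$\Big\|\sum_{\ell\ge k}(\widehat\beta_\ell-\beta_\ell)\Big\|_{L^2}\le C\zeta_T\sum_{\ell\ge k}b_\ell(\ell+1)^{4S+4}\le Cb(\Phi)(k+1)^{4S+4}\zeta_T.$$
Since $\sum_\ell\beta_\ell\in[-b(\Phi),b(\Phi)]$, clipping cannot increase this error, and it caps the error at $2b(\Phi)$. Proposition 1 and the triangle inequality complete the proof. $\square$

### B.2 Proof of Theorem 2

By (4), $\Lambda\,\omega(\Lambda^{-1/2})^2=\Lambda^{\kappa+o(1)}$, so Proposition 2 gives the rate.

The inequalities in part 2 follow from Lemma 4, and they imply $0<\kappa<1$. For each $p\in(0,1]$, the condition $\gamma^p+\delta^p\le1$ holds for all small $\delta$. Hence $\kappa\to0$ as $\delta\to0$.

If $\Lambda$ is bounded, Proposition 2 gives $\mathcal R=O(1/T)$. Along any subsequence with $\Lambda\to\infty$, we have $T\mathcal R\to\infty$ because $\kappa>0$. This proves part 1.

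If $\delta\ge\gamma/2$, the two bounds on $\omega$ in Lemma 4 agree up to the factor $\gamma$. Proposition 2 then gives part 3. $\square$

## Appendix C. Proof of Propositions

### C.1 Proof of Proposition 1

The arguments are those of JPX.

**Bias.** Let $\mu^s$ be the law of $X_s$. For fixed $t$, put
$$a_\ell=\mu^{t-\ell}\big(P_1^{t-\ell}\cdots P_1^{t-1}r_1-P_0^{t-\ell}\cdots P_0^{t-1}r_0\big).$$
For $\ell\ge t-1$, this is the $t$th summand of $T\tau$. Since $\mu^{s+1}=\mu^s\bar P^s$, for $\ell>k$ we have
$$a_\ell-a_{\ell-1}=\mathbb EF_\ell(X_{t-\ell};P^{t-\ell},\dots,P^{t-1},r).$$
For $\ell=k$, the right side equals $a_k-\mathbb EU_t$, where $U_t$ is the $t$th summand of $T\widehat\tau_\Phi$. Summing over $\ell$ and $t$ gives the identity.

**Variance.** We have $\mathbb EU_t^2\le\|\Phi\|_2^2$, and for $t>k$ this also holds conditionally on $X_{t-k}$. Every covariance is thus at most $\|\Phi\|_2^2$. If $t-s\ge k+2$, then $\mathbb E[U_t\mid\mathcal F_{s+1}]$ is a function of $X_{s+1}$ with oscillation at most $2\|\Phi\|_2\gamma^{t-s-k-1}$. Hence $|\operatorname{Cov}(U_s,U_t)|\le2\|\Phi\|_2^2\gamma^{t-s-k-1}$. Summing over lags gives the bound.

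**TPG.** The $k+1$ terms of $\Phi$ are orthogonal and each has norm 2. Expand the kernel products in $m(\mathbf1)$ and $m(\mathbf0)$ around $\bar Q^1\cdots\bar Q^k$. The terms with at most one factor $\dot Q$ contribute exactly $\langle\Phi,m\rangle$ to $m(\mathbf1)-m(\mathbf0)$.

Group the other terms by the positions $i<j$ of their last two factors $\dot Q$. For either arm, such a group is at most $\delta^2\gamma^{k-i-1}$ in absolute value. Therefore
$$b_k\le2\delta^2\sum_{h=0}^{k-2}(h+1)\gamma^h\le\frac{2\delta^2(1-\gamma^k)}{(1-\gamma)^2}.\qquad\square$$

### C.2 Proof of Proposition 2

Each $\mathcal G_\ell$ is convex, symmetric and invariant under $z\mapsto\mathbf1-z$. Its elements are bounded by $\gamma^\ell$, and $\mathcal G_0=[-1,1]$. Thus $\epsilon\le\omega(\epsilon)\le1$ for $\epsilon\le1$, and $\omega(\sqrt2\epsilon)\le\sqrt2\,\omega(\epsilon)$. Set $\epsilon=\Lambda^{-1/2}$.

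**Upper bound.** Take $k=\lceil\log(1/\epsilon)/\log(1/\gamma)\rceil$. Let $\mathcal M$ be the convex hull of the responses (1) over $x$, $Q^i\in\mathcal K$ and $\|r\|_\infty\le1$. It is compact and symmetric. The minimax theorem gives
$$\begin{aligned}\inf_\Phi\{b_k+\epsilon\|\Phi\|_2\}&=\max_{m\in\mathcal M}\inf_\Phi\{m(\mathbf1)-m(\mathbf0)-\langle\Phi,m\rangle+\epsilon\|\Phi\|_2\}\\&=\max\{m(\mathbf1)-m(\mathbf0):m\in\mathcal M,\ \|m\|_2\le\epsilon\}.\end{aligned}$$

Take $m$ in the last set. Averaging out $z_1,z_2,\dots$ in turn gives the orthogonal decomposition
$$m(z)=\sum_{i=1}^k(2z_i-1)g_i(z_{i+1},\dots,z_{k+1})+m_*(z_{k+1}).$$
For a response of the form (1),
$$g_i=e_x\bar Q^1\cdots\bar Q^{i-1}\dot Q^iQ^{i+1}_{z_{i+1}}\cdots Q^k_{z_k}r_{z_{k+1}}.$$
The row vector ending in $\dot Q^i$ is half the difference of two distributions. It is therefore a convex combination of vectors $\frac12(e_w-e_y)$. By linearity, $g_i(\cdot,0)$ and $g_i(\cdot,1)$ belong to $\mathcal G_{k-i}$ for every $m\in\mathcal M$.

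By orthogonality, these two functions have norm at most $\sqrt2\epsilon$, and $|m_*|\le\sqrt2\epsilon$. Hence $|m(\mathbf1)|$ and $|m(\mathbf0)|$ are each at most $\sqrt2(k+1)\omega(\epsilon)$. Some $\Phi$ therefore satisfies
$$b_k+\epsilon\|\Phi\|_2\le3(k+1)\omega(\epsilon).$$

Since $\gamma^k\le\epsilon\le\omega(\epsilon)$, this weight has $b(\Phi)\le C(k+1)\omega(\epsilon)$ and $\sigma(\Phi)\le C(k+1)^{3/2}\sqrt\Lambda\,\omega(\epsilon)$. If $2+V_T^2/T\le\Lambda$, then $\zeta_T\le\sqrt{2\Lambda/T}$. Theorem 1 gives
$$\|\widetilde\tau_\Phi-\tau\|_{L^2}\le C(\log\Lambda)^{4S+5}\sqrt{\Lambda/T}\;\omega(\Lambda^{-1/2}).\tag{6}$$

**Lower bound: one burst.** By (5), we may assume that $\Lambda$ exceeds a large constant. Choose $g\in\mathcal G_\ell$ with $\|g\|_2\le\epsilon$ and $g(\mathbf1)\ge\omega(\epsilon)/2$. Then $\epsilon/2\le\gamma^\ell$, so $L:=\ell+2\le C\log\Lambda$.

Write $g$ as the expectation of a random generator with parameters $(x,y,Q^1,\dots,Q^\ell,f)$. With probability $1/2$, replace $(x,y,f)$ by $(y,x,-f)$. This leaves the generator unchanged and ensures that
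$$\mathbb E\big[(e_x+e_y)Q^1_{z_1}\cdots Q^\ell_{z_\ell}f\big]=0\quad\text{for all }z.\tag{7}$$

A *burst* draws these parameters and uses the following $L$ kernels.

1. The first kernel has every row equal to $\frac12(e_x+e_y)+\frac{z\delta}2(e_x-e_y)$ under action $z$.
2. The next $\ell$ kernels are $Q^1,\dots,Q^\ell$.
3. The last kernel moves from $w$ to $w'$ with probability $(1+\gamma f(w)\varphi(w'))/S$ under either action.

It then relabels the state space at each of the $\ell+1$ intermediate times by an independent uniform permutation. All these kernels lie in $\mathcal K$, and relabeling preserves this property.

Average over the parameters and permutations. The intermediate states are then i.i.d. uniform and independent of the assignments and the final state. By (7), given assignments $z_0,\dots,z_{\ell+1}$, the final state has law
$$\frac1S\big(1+\gamma\delta\,z_0\,g(z_1,\dots,z_\ell)\,\varphi(w')\big).\tag{8}$$

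**The prior.** Let $\rho$ be uniform and $Y_t=\varphi(X_t)$. The null instance has uniform kernels throughout, so $V_T=\tau=0$.

For the prior, form $J=\lfloor(T-1)/L\rfloor$ consecutive blocks of $L$ transitions. Since $T\ge\Lambda-2$ and $\Lambda$ is large, $J\ge T/(2L)$. Independently, make each block a fresh burst with probability $\pi=V/(20T)$. All other kernels are uniform.

The first kernel of a block ignores the current state, so the data from different blocks are independent. By (8), the likelihood ratio of one block is $1+\pi\gamma\delta z_0g(z)\varphi(w')$. Hence
$$1+\chi^2\le(1+\pi^2\epsilon^2)^J\le\exp(T\pi^2/\Lambda)\le e^{1/400}.$$

**The budget.** The expected number of kernel changes is at most $(L+1)J\pi\le V/10$. By Markov's inequality, $V_T\le V$ with prior probability at least $0.9$.

**The effect.** Under the prior, $T\tau$ is a sum of $J$ i.i.d. block contributions. Each vanishes unless its block is a burst, and each is at most $2L$ in absolute value. Intermediate rewards have prior mean zero under both policies. By (8), each contribution therefore has mean $2\pi\gamma\delta g(\mathbf1)/S$. It follows that
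$$\mathbb E\tau\ge c\,\frac{V\omega(\epsilon)}{TL},\qquad\operatorname{Var}\tau\le\frac{4J\pi L^2}{T^2},\qquad\frac{\operatorname{Var}\tau}{(\mathbb E\tau)^2}\le\frac{CL^3}{V\omega(\epsilon)^2}.$$

Now $V\ge V^2/T=\Lambda-2$, and Lemma 4 gives $\Lambda\omega(\epsilon)^2\ge\lambda^2\Lambda^{\kappa_0(\lambda)}$. The last ratio thus tends to zero as $\Lambda\to\infty$. For large $\Lambda$, Chebyshev's inequality gives $\tau\ge\mathbb E\tau/2$ with probability at least $0.9$. Lemma 5 yields
$$\mathcal R(T,V)\ge c\,\frac{V^2\omega(\epsilon)^2}{T^2L^2}\ge c\,\frac{\Lambda\,\omega(\epsilon)^2}{T\log^2\Lambda}.\qquad\square$$

### C.3 Proof of Proposition 3

**A random kernel.** Fix an integer $k\ge4$ and put $a_*=\min\{\gamma,\delta,1/2\}$. Draw $I\sim\operatorname{Binomial}(k,1/2)$ and set
$$a=(-1)^{k-I}a_*,\qquad\theta=a_*I/k,\qquad Q_z(w,\cdot)=\nu_{z(a+\theta\varphi(w))}.$$
Then $Q\in\mathcal K$. Define
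$$c_j=\mathbb E[a\theta^j]=a_*2^{-k}(a_*/k)^j\sum_{i=0}^k(-1)^{k-i}\binom kii^j.$$
The sum counts surjections from a $j$-set onto a $k$-set. Thus $c_j=0$ for $j<k$, and $0\le c_j\le2^{-j-1}$ for all $j$. The total $A=\sum_jc_j$ satisfies $a_*(a_*/2e)^k\le c_k\le A\le1$.

**The prior.** Set
$$J=\lceil4^k/A^4\rceil,\qquad L=\lfloor T/J\rfloor,\qquad d^2=\frac{2^k}{100\,TA^2}.$$
There is a constant $C_0>1$ such that $T\ge V\ge C_0^k$ implies $2J\le V$, $L\ge4/A$ and $d\le1$. Assume $V\ge C_0^k$.

Form $J$ consecutive segments of $L$ times. Each uses an independent draw of $Q$ for its first $L-1$ kernels. All remaining kernels have rows $\nu_0$, and $\rho=\nu_0$. Thus $V_T\le2J\le V$, and the segments are independent. Rewards lie in $\{-1,1\}$ with mean $d\varphi(X_t)$. In the null instance, the kernels are constant and the rewards are fair signs.

Suppose $t$ is immediately preceded by exactly $i$ consecutive treatments within its segment. Averaging over the prior gives $\mathbb E[\varphi(X_t)\mid Z]=\sum_{j<i}c_j$. This lies in $[0,A]$ and vanishes unless $i>k$. Its second moment is therefore at most $A^22^{-k}$.

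**Indistinguishability.** Let $X,X'$ be state paths that are independent given $Z$, each with its own draw from the prior. For the law of $(Z,Y)$,
$$1+\chi^2=\mathbb E\prod_t\big(1+d^2\varphi(X_t)\varphi(X_t')\big).$$
Times outside the segments contribute independent factors of mean one. Within a segment, $\sum_t\varphi(X_t)\varphi(X_t')$ lies in $[-L,L]$ and has mean at most $LA^22^{-k}$. Using $1+s\le e^s$ and Hoeffding's inequality,
$$1+\chi^2\le\exp\Big(d^2TA^22^{-k}+\frac{d^4T^2}{2J}\Big)\le e^{0.011}.$$

**The effect.** The quantity $T\tau/d$ is a sum of $J$ independent copies of $\sum_{i<L}\sum_{j<i}a\theta^j$. Each is at most $L$ in absolute value and has mean at least
$$LA-\sum_j(j+1)c_j\ge LA-2\ge LA/2.$$
Since $JL\ge T/2$, we get $\mathbb E\tau\ge dA/4$. Chebyshev's inequality gives $\mathbb P(\tau<\mathbb E\tau/2)\le16/(JA^2)\le1/16$.

Lemma 5 now gives $\mathcal R^\circ(T,V)\ge c\,d^2A^2\ge c\,2^k/T$. Take $k=\lfloor\log V/\log C_0\rfloor$ when this is at least 4, and use (5) otherwise. $\square$

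## Appendix D. Proof of Lemmas

### D.1 Proof of Lemma 1

Consider any trajectory and any interval $[a,u]$ on which it visits at most $j$ distinct states. Let $N_j$ be the supremum of the number of copies started in $[a,u]$ and active at $u$. Set $N_0=0$.

Let $t$ be the earliest such copy. It has received at most $n-1$ answers before time $u$. Delete the times of these answers, and the time $u$, from $[t,u]$. This deletes at most $n$ times and leaves at most $n$ intervals.

Throughout each remaining interval, copy $t$ waits for one state $w$, so $w$ is not visited there. By the rule on queries, $w$ is visited somewhere in $[t,u]$. Each remaining interval therefore contains at most $j-1$ distinct states.

A copy that starts in one of these intervals and is active at $u$ is also active at that interval's right endpoint. Hence $N_j\le n+nN_{j-1}$, and
$$N_S\le n+n^2+\dots+n^S\le(n+1)^S.\qquad\square$$

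### D.2 Proof of Lemma 2

Put $N=(n+1)^S$.

**Bias.** Take the transcript of copy $t$ after it has scanned the times before $u$. Let $W_{t,u}$ be its expected output if all further answers were drawn from $P^t$. Then $W_{t,t}=h(X_t,P^t)$. Also $W_{t,T}=H_t$ unless the copy is active at $T$, so Lemma 1 gives $\sum_t|W_{t,T}-H_t|\le BN$.

Let $I_{t,u}$ indicate that copy $t$ receives an answer at time $u$. It is $\mathcal F_u$-measurable. If $I_{t,u}=0$, then $W_{t,u+1}=W_{t,u}$. Otherwise the answer is drawn from $P^u$ in place of $P^t$, and so
$$\big|\mathbb E[W_{t,u+1}-W_{t,u}\mid\mathcal F_u]\big|\le2B\,I_{t,u}\sum_{s=t}^{u-1}v_s.$$

A copy $t\le s$ that receives an answer after time $s$ is active at $s+1$. Hence $\sum_{t\le s}\sum_{u>s}I_{t,u}\le nN$ for each $s$. Summing over $t$ and $u$ gives
$$\Big|\sum_t\big(\mathbb EH_t-\mathbb Eh(X_t,P^t)\big)\Big|\le2BnNV_T+BN.$$

**Variance.** Consider the martingale increment
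$$\sum_t\big(\mathbb E[H_t\mid\mathcal F_u]-\mathbb E[H_t\mid\mathcal F_{u-1}]\big).$$
A copy $t<u$ contributes only if it is active at $u-1$, so these copies contribute at most $2BN$ in total. For $t\ge u$, the Markov property makes $\mathbb E[H_t\mid\mathcal F_t]$ a function of $X_t$ bounded by $B$. By contraction, copy $t$ contributes at most $2B\gamma^{t-u}$.

Each of the $T$ orthogonal increments is thus at most $2B(N+(1-\gamma)^{-1})$ in absolute value. The standard deviation of $\sum_tH_t$ is at most $4BN\sqrt T/(1-\gamma)$. Adding the bias and dividing by $T$ proves the lemma. $\square$

### D.3 Proof of Lemma 3

Apply Hoeffding's inequality to each coordinate in a fixed basis. This gives constants $A_0,a_0>0$, depending only on the space and $K$, with the following property. A mean of $n$ draws, i.i.d. or without replacement, is farther than $s$ from its expectation with probability at most $A_0e^{-a_0ns^2}$.

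**Construction.** For an integer $n_0$ chosen below and $j\ge0$, set $n_j=8^jn_0$ and $\eta_j=2^{-j}\eta$. Let $\bar\xi_j$ be the mean of the first $n_j$ arguments, and let $E_j=\{\|\bar\xi_j\|>1+\eta_j\}$.

Start from $W_0=\bar\xi_0$. Given $W_j$, put $G_j=W_j\mathbf1_{E_j^c}$, and let $W_{j+1}$ be the average of $W_j\mathbf1_{E_j}$ over all permutations of the first $n_{j+1}$ arguments. By induction, $W_j$ depends only on the first $n_j$ arguments, lies in their span, and has norm at most $K$.

**Size.** Clearly $\|G_0\|\le1+\eta$. Fix $j\ge1$ and arguments outside $E_j$. A random permutation puts them in $E_{j-1}$ only if a sample of size $n_{j-1}$, drawn without replacement, has mean farther than $\eta_j$ from $\bar\xi_j$. Thus, for all arguments,
$$\|G_j\|\le KA_0\exp(-a_0n_{j-1}\eta_j^2)=KA_0\exp(-a_0n_0\eta^22^{j-3}).$$

Let $p_j=(1-\theta)\theta^{j-1}$ with $\theta=8^{-q-1}$, and let $n_0=\lceil C_1\eta^{-3}\rceil$. Since $\log(1/p_j)$ grows linearly in $j$, a large enough $C_1$ gives $\|G_j\|\le\eta p_j$ for all $j\ge1$ and $\eta\le1$. Then
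$$\Psi_j=G_0+G_j/p_j$$
satisfies part 1. Part 3 holds because $\sum_jp_j8^{jq}<\infty$.

**Mean.** For i.i.d. arguments, exchangeability gives $\mathbb EW_{j+1}=\mathbb EW_j-\mathbb EG_j$. If $\|\mathbb E\xi_1\|\le1$, then
$$\|\mathbb EW_{j+1}\|\le K\,\mathbb P(E_j)\le KA_0\exp(-a_0n_0\eta^22^j)\to0.$$
Hence $\sum_{j\ge1}p_j\mathbb E\Psi_j=\sum_{j\ge0}\mathbb EG_j=\mathbb EW_0=\mathbb E\xi_1$. $\square$

### D.4 Proof of Lemma 4

**Existence.** Take a generator $g$ with terminal function $f$, and a generator $g'$ with initial states $x',y'$. Join them by the action-independent kernel whose row $w$ is
$$\tfrac12(e_{x'}+e_{y'})+\tfrac{\gamma f(w)}2(e_{x'}-e_{y'}).$$
This kernel lies in $\mathcal K$. It maps a zero-mass row vector $\theta$ to $\gamma(\theta f)\frac12(e_{x'}-e_{y'})$. The joined generator is therefore $(z,z_*,z')\mapsto\gamma g(z)g'(z')$.

By bilinearity, this product lies in $\mathcal G_{\ell+\ell'+1}$ for all $g\in\mathcal G_\ell$ and $g'\in\mathcal G_{\ell'}$. Hence $\omega(\epsilon\epsilon')\ge\gamma\,\omega(\epsilon)\omega(\epsilon')$. The function $s\mapsto-\log(\gamma\omega(e^{-s}))$ is thus subadditive and locally bounded on $[0,\infty)$. Fekete's lemma gives the limit (4).

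**Upper bound.** If $g\in\mathcal G_\ell$ and $\|g\|_2\le\epsilon$, then $g(\mathbf1)\le\min\{\gamma^\ell,2^{\ell/2}\epsilon\}$. The geometric mean of these two bounds, with weights $\kappa_0(\gamma)$ and $1-\kappa_0(\gamma)$, equals $\epsilon^{1-\kappa_0(\gamma)}$.

**Lower bound.** The kernel $Q_z(w,\cdot)=\nu_{\lambda z\varphi(w)}$ lies in $\mathcal K$. With $x=1$, $y=2$ and $f=\varphi$, it gives the generator $\lambda^\ell\mathbf1\{z=\mathbf1\}$, whose norm is $(\lambda/\sqrt2)^\ell$. Define $s$ by $(\lambda/\sqrt2)^s=\epsilon$ and take $\ell=\lceil s\rceil$. Then $\omega(\epsilon)\ge\lambda^{s+1}=\lambda\epsilon^{1-\kappa_0(\lambda)}$.

**Small deviation.** Expand $g\in\mathcal G_\ell$ with $\|g\|_2\le\epsilon$ in the orthonormal basis of products of the signs $2z_i-1$. By the contraction bounds of Appendix A, a coefficient of degree $j$ is at most $\delta^j\gamma^{\ell-j}$ in absolute value. It is also at most $\epsilon$. Therefore
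$$g(\mathbf1)\le\sum_j\binom\ell j\epsilon^{1-p}(\delta^j\gamma^{\ell-j})^p=\epsilon^{1-p}(\gamma^p+\delta^p)^\ell.$$
If $\gamma^p+\delta^p\le1$, this gives $\omega(\epsilon)\le\epsilon^{1-p}$, and so $\kappa\le p$. $\square$
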